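# Distributed Training of Single Hidden Layer ReLU Networks Costs as Much as Sending the Data

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine, up to logarithmic factors, how much a multiagent system must communicate to train a single hidden layer feedforward neural network (SLFN) with rectified linear units (ReLUs) when both layers are optimized. Each of $K$ agents sequentially observes $T$ independent examples in dimension $m$, and the agents exchange $B$ bits in total. When $K\le T$ and $m$ is at least logarithmic in $KT$, the minimax normalized regret against the best norm-bounded centralized batch SLFN is $\min\{KT,\,T+B/m+\sqrt B\}^{-1/2}$. Forwarding raw examples, after a random projection, attains this rate. No protocol does better, however much interaction and computation it uses. In particular, centralized performance requires essentially the whole data set to be transmitted. This can be quadratically more than an extreme learning machine needs. We also find the exact tradeoff, again up to logarithmic factors, for well-specified regression under the squared loss. Both results follow from a general communication lower bound for agents that each hold many weakly informative examples.**

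***Index Terms*— Communication complexity, distributed learning, extreme learning machine (ELM), minimax regret, single hidden layer feedforward neural networks (SLFNs).**

## I. Introduction

### A. Preliminaries

Distributed learning rests on the expectation that a summary of the data is cheaper to send than the data. Vanli, Sayin, Delibalta, and Kozat [1] pursue this idea for neural networks. Their goal is for every agent to perform like the best SLFN trained on the pooled data, without pooling the data. They reach it in the ELM framework [2]: the agents share a random hidden layer, keep it fixed, and compete with the best output weights.

The best centralized SLFN, however, also chooses its hidden layer. In this paper, we ask whether the goal of [1] can be reached economically against that competitor. For ReLU networks, we prove that it cannot. Gradients, weights, sketches, and all other messages are worth no more than the raw examples that would fit in the same number of bits, up to logarithmic factors.

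### B. Prior Art and Comparison

With a fixed hidden layer, the problem is convex and well understood. Nearly optimal regret under compressed communication is obtained in [3], and statistical rates for decentralized random features in [4]. Acharya *et al.* [5] learn norm-bounded linear predictors at the centralized rate with communication only polylogarithmic in the dimension.

Tight lower bounds are known for mean estimation, linear regression, and classical nonparametric regression [6]–[8]. In those problems, short local summaries suffice. Distributed classification with arbitrarily partitioned data is studied in [9], [10].

Stronger obstructions are known for problems with a hidden structure. Dagan and Shamir [11] treat correlation detection. Dudeja and Hsu [12] prove bounds polynomial in the dimension for tensor principal component analysis and non-Gaussian component analysis. Steinhardt *et al.* [13] treat parity learning with one example per party. Memory bounds for one-pass learners appear in [14]–[17]. In particular, learning a parity of $m$ bits from labels of bias $\epsilon$ needs $\Omega(m^2/\epsilon)$ memory or exponentially many examples [16], whereas a sufficient sample occupies about $m^2/\epsilon^2$ bits.

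Our problem combines three difficulties: each agent can process many examples jointly, interaction is unrestricted, and the bound must reach the full size of the sample. To our knowledge, no earlier result overcomes all three, and the tradeoff for trained ReLU networks was unknown.

We borrow several ingredients. The extractor condition, and the idea of stopping when the hidden parameter enters a small exceptional set, come from [14], [15]. Periodic labels come from work on computational hardness [18], [19], and their correlation with halfspaces and ReLUs is used in [20]. Our bounds need no computational assumption. The tensorization step in Lemma 1 is from [21].

### C. Contributions

1) We find the minimax regret of distributed ReLU SLFN training for every communication budget, up to logarithmic factors (Theorem 1). The lower bound holds even against a single neuron.
2) We obtain the corresponding tradeoff when the targets are noisy outputs of a ReLU SLFN (Theorem 2).
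3) We prove a general lower bound for weak signals (Theorem 3). Its main step shows that $\Delta$ bits reduce the variance of an agent's score about as much as revealing $\Delta/m$ examples would. A comparison between the signal strengths $\epsilon$ and $2\epsilon$ then controls the whole interactive protocol.
4) We derive consequences for memory-limited learners and for threshold nodes, and we separate ReLU networks from ELMs and from networks with analytic activations.

### D. Organization of This Paper

Section II defines the problem. Section III presents the algorithm and the results, which are proved in Section IV. Section V contains concluding remarks.

## II. Problem Description

### A. Notation

We write $\|\cdot\|$ for the Euclidean norm and $(u)_+=\max\{u,0\}$. Logarithms are natural unless a base is shown. The total number of examples is $N=KT$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Constants with subscripts are fixed.

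### B. System Overview

At time $t\in\{1,\ldots,T\}$, each agent $k\in\{1,\ldots,K\}$ fixes a predictor $h_{t,k}$. It then observes $(\boldsymbol x_{t,k},y_{t,k})$, where $\boldsymbol x_{t,k}\in\mathbb R^m$, $\|\boldsymbol x_{t,k}\|\le1$, and $|y_{t,k}|\le1$. The agents may then communicate.

The agents share randomness, and every transmitted bit is heard by all of them. The earlier bits and the shared randomness determine who speaks next and when. A bit may be any measurable function of what its sender knows. At most $B$ bits are sent in total. A protocol between neighbors on a graph is a special case, with $B$ counted over all links. We place no restriction on computation or on the form of $h_{t,k}$.

The competitor class $\mathcal F$ is the uniform closure of the SLFNs

$$
f(\boldsymbol x)=\sum_i w_i\big(\langle\boldsymbol a_i,\boldsymbol x\rangle+b_i\big)_+,\qquad \sum_i|w_i|\le1,\quad\|\boldsymbol a_i\|\le1,\quad|b_i|\le1, \tag{1}
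$$

with any number of hidden nodes. As in [1], each agent is evaluated on the data of the whole system. For a loss $\ell$, the regret of agent $k$ is

$$
\mathcal R_k=\sum_{t=1}^T\sum_{j=1}^K\ell\big(h_{t,k}(\boldsymbol x_{t,j}),y_{t,j}\big)-\min_{f\in\mathcal F}\sum_{t=1}^T\sum_{j=1}^K\ell\big(f(\boldsymbol x_{t,j}),y_{t,j}\big). \tag{2}
$$

The examples are drawn independently from one unknown distribution, and $\operatorname{risk}(h)=\mathbb E\,\ell(h(\boldsymbol x),y)$. We use this model because it is the one in which pooling helps: for arbitrary sequences, all agents might see identical data. The minimax normalized regret is

$$
\mathcal E(B)=\inf_{\text{protocols}}\ \sup_{\text{distributions}}\ \max_k\ \frac{\mathbb E\,\mathcal R_k}{N}. \tag{3}
$$

We write $\mathcal E_{\rm abs}$ for the absolute loss with arbitrary distributions. We write $\mathcal E_{\rm sq}$ for the squared loss with *well-specified* distributions, meaning that $\boldsymbol x\mapsto\mathbb E[y\mid\boldsymbol x]$ belongs to $\mathcal F$.

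### C. Weak Signal Families

Our lower bounds use the following model. Let $\mathcal A$ be a finite set with uniform measure $\mu$, and let $P$ be a distribution of an observation $z$. For each $a\in\mathcal A$, let $\psi_a(z)\in[-1,1]$ satisfy $\mathbb E_P\psi_a=0$. For $0\le\tau\le1$, let $P_a^\tau$ have density $1+\tau\psi_a$ with respect to $P$.

We call the family *$(d,\eta)$-extracting* if every $f:\mathcal A\to\mathbb R$ with $\mathbb E_\mu|f|\le1$ and $\max|f|\le e^d$ satisfies

$$
P\big\{z:\ \big|\mathbb E_{a\sim\mu}[f(a)\psi_a(z)]\big|>\eta\big\}\le e^{-d}. \tag{4}
$$

Informally, knowing $d$ nats about $a$ almost never helps to predict $\psi_a$ at a fresh observation.

## III. Distributed Sequential Example Forwarding

The algorithm has one parameter, a dimension $D\le\min\{m,N\}$. If $D=m$, let $\boldsymbol\Pi$ be the identity. Otherwise, let $\boldsymbol\Pi$ be a shared $D\times m$ matrix with independent $\mathcal N(0,1/D)$ entries.

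To form $Q(\boldsymbol x)$, compute $\boldsymbol\Pi\boldsymbol x$, replace it by zero if its norm exceeds $2$, and round each entry toward zero to a multiple of $1/N$. Targets are rounded in the same way. The number of encoded examples that fit in the budget is

$$
J=\min\Big\{N,\ \Big\lfloor\frac{B}{(D+1)\lceil\log_2(4N+1)\rceil}\Big\rfloor\Big\}. \tag{5}
$$

Let $\mathcal F'$ be the class (1) on $\mathbb R^D$ with the relaxed constraint $\|\boldsymbol a_i\|\le2$.

**Algorithm 1** Distributed Sequential Example Forwarding

For $t=1,\ldots,T$:

1. Each agent minimizes the empirical loss over $\mathcal F'$ on its training set, obtaining $\hat f$, and sets $h_{t,k}=\hat f\circ Q$. Initially, $\hat f=0$.
2. Each agent observes and encodes its new example.
3. If $J\le T$, each agent adds its example to its own training set.
4. If $J>T$, the first $\lfloor Jt/T\rfloor-\lfloor J(t-1)/T\rfloor$ agents broadcast their examples, and all agents add these to their training sets.

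We make two assumptions, where $N_0$ and $C_0$ are sufficiently large absolute constants.

1) $K\le T$ and $N\ge N_0$.
2) $m\ge C_0\log N$.

The first assumption makes the loss of the initial round negligible. The second excludes very small dimensions, where the agents could simply add up histograms.

*Theorem 1:* Under Assumptions 1 and 2, let

$$
n_*=\min\Big\{KT,\ T+\frac Bm+\sqrt B\Big\}.
$$

Then

$$
\frac{c}{\log N\,\sqrt{n_*}}\ \le\ \mathcal E_{\rm abs}(B)\ \le\ C\sqrt{\frac{\log N}{n_*}}. \tag{6}
$$

Algorithm 1 attains the upper bound. The lower bound holds for every agent, even if the competitor is restricted to a single neuron $(\langle\boldsymbol a,\boldsymbol x\rangle)_+$.

The quantity $n_*$ is an effective sample size. An agent has $T$ examples of its own. The budget buys about $B/m$ raw examples, or about $\sqrt B$ examples projected to dimension $\sqrt B$.

If $B\le T\min\{m,T\}$, then $n_*\le3T$, so cooperation gains at most logarithmic factors. At the other extreme, suppose that a protocol comes within a factor $A\ge1$ of the centralized rate $N^{-1/2}$, and that $K\ge CA^2\log^2N$. Then (6) forces

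$$
B\ \ge\ \frac{c\,N\min\{m,N\}}{(A\log N)^4}. \tag{7}
$$

For $m\le N$, this is the size of the entire data set, up to the displayed factor. The lower bound also applies to every larger competitor class, including deep ReLU networks.

A similar law holds when the model is correct.

*Theorem 2:* Under Assumption 1, let $m\ge\sqrt N$ and $n_\circ=\min\{KT,\ T+B^{2/3}\}$. Then

$$
\frac{c}{\log^3N\,\sqrt{n_\circ}}\ \le\ \mathcal E_{\rm sq}(B)\ \le\ C\sqrt{\frac{\log N}{n_\circ}}, \tag{8}
$$

and Algorithm 1 attains the upper bound.

Here the centralized rate costs about $N^{3/2}$ bits. At $m=\sqrt N$, this is again the entire data set. Both lower bounds come from the next theorem, which does not use Assumptions 1 and 2.

*Theorem 3:* Let $N=Kn\ge2$, and let $\{\psi_a\}$ be $(d,N^{-2})$-extracting with $d\ge80\log N$. Suppose that

$$
0<\epsilon\le\frac14,\qquad n\epsilon^2\le\frac d{2000},\qquad B\epsilon^2\le\frac{d^2}{2000}. \tag{9}
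$$

Draw $a\sim\mu$ and give each of $K$ agents $n$ independent observations from $P_a^\epsilon$. After any $B$-bit protocol, let a fixed agent choose a function $H(z)\in[-1,1]$ using the transcript and its own observations. Then

$$
\Pr\big\{\mathbb E_P[H\psi_a]>2N^{-2}\big\}\le6K(B+1)e^{-d/80}. \tag{10}
$$

For example, Parseval's identity shows that the functions $y(-1)^{\langle a,x\rangle}$, with $a,x\in\{0,1\}^m$ and $y=\pm1$, are extracting with $d=m/4$ when $m\ge C\log(N/\epsilon)$. In that range, noisy parity learning needs $\Omega(m^2/\epsilon^2)$ bits unless one agent already holds $\Omega(m/\epsilon^2)$ examples.

The same method separates sequential learning from batch learning.

*Corollary 1:* Let $K$, $T$, and $m$ satisfy Assumptions 1 and 2. Consider a single learner that makes $p$ passes over $N=KT$ examples with $M$ bits of memory. If $pM\le N\min\{m,N\}/K^3$, then, for some distribution, its expected excess absolute risk over $\mathcal F$ is at least $c\sqrt{K/N}/\log N$.

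It also applies to threshold nodes.

*Corollary 2:* Under Assumptions 1 and 2, consider classification with standard Gaussian inputs in $\mathbb R^m$, and let $n'=\min\{N,T+B/m\}$. For every $B$-bit protocol and every agent, there is a label distribution for which the expected error of that agent's classifier exceeds the error of the best halfspace by at least

$$
\frac{c}{\sqrt{\log N}}\min\Big\{1,\sqrt{\frac m{n'}}\Big\}.
$$

For comparison, we record a consequence of earlier work [5], [22], [23].

*Proposition 1:* Under Assumption 1 and the absolute loss, normalized regret $O(N^{-1/2})$ is attainable with $KN\cdot\operatorname{polylog}(Nmn_h)$ bits against either of the following classes.

1) An ELM with a fixed hidden layer $\boldsymbol z(\boldsymbol x)\in\mathbb R^{n_h}$, where $\|\boldsymbol z(\boldsymbol x)\|\le1$ and the output weights have norm at most $1$.
2) The fully trained class (1), with the ReLU replaced by an activation $\sigma$ that is analytic and bounded within a complex distance $R>1$ of $[-1,1]$. Here we set $n_h=1$, and the constants depend on $\sigma$.

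The second class includes the logistic, hyperbolic tangent, and softplus activations. When $m\ge N$ and $K$ is a sufficiently large power of $\log N$, these models need only $N^{1+o(1)}$ bits. The trained ReLU network needs $N^{2-o(1)}$.

## IV. Proofs

### A. Proof of Theorem 1

*Upper bound.* For $\|\boldsymbol a\|\le1$, let $\boldsymbol a'=\boldsymbol\Pi\boldsymbol a$, replaced by zero if its norm exceeds $2$. For Gaussian $\boldsymbol\Pi$, the product $\langle\boldsymbol\Pi\boldsymbol a,\boldsymbol\Pi\boldsymbol x\rangle$ has mean $\langle\boldsymbol a,\boldsymbol x\rangle$ and variance at most $2/D$. Each replacement by zero has probability at most $e^{-D/2}$. Rounding changes the product by at most $2\sqrt D/N$.

Replace every $\boldsymbol a_i$ in a network $f$ by $\boldsymbol a_i'$ to obtain $f'\in\mathcal F'$. The ReLU is $1$-Lipschitz and $\sum_i|w_i|\le1$, so

$$
\mathbb E\big(f'(Q(\boldsymbol x))-f(\boldsymbol x)\big)^2\le C\zeta,\qquad \zeta=\begin{cases}1/D,&D<m,\\1/N,&D=m.\end{cases} \tag{11}
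$$

Encoding therefore raises the best absolute risk by at most $C\sqrt\zeta$ in expectation.

By the contraction inequality, $\mathcal F$ and $\mathcal F'$ have Rademacher complexity at most $C/\sqrt j$ on $j$ examples, in every dimension [24]. Hence empirical risk minimization on $j$ examples has expected excess risk at most $C/\sqrt j$. For the same reason, the expectation of the minimum in (2) is at least $N\inf_{\mathcal F}\operatorname{risk}-C\sqrt N$.

After round $t$, each training set has at least $t\max\{J,T\}/(2T)$ examples. The first round contributes at most $C/T\le C/\sqrt N$ to the normalized regret. Summing over time gives

$$
\frac{\mathbb E\,\mathcal R_k}{N}\le\frac C{\sqrt{\max\{J,T\}}}+C\sqrt\zeta. \tag{12}
$$

Take $D=\min\{m,\lceil n_*\rceil\}$, so that $\zeta\le1/n_*$. If $n_*\le2T$, then (12) is already sufficient. Otherwise, either $B/m\ge n_*/4$ or $\sqrt B\ge n_*/4$. In both cases $B\ge cDn_*$, and hence $J\ge cn_*/\log N$. This proves the upper bound.

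*Lower bound.* Let $\mathcal A=\{\pm D^{-1/2}\}^D$. Under $P$, let $z=(\boldsymbol g,y)$, where $\boldsymbol g$ is standard Gaussian in $\mathbb R^D$ and $y$ is an independent uniform sign. For a fixed phase $\varphi$, define

$$
\psi_{\boldsymbol a}(\boldsymbol g,y)=y\cos\big(\gamma\langle\boldsymbol a,\boldsymbol g\rangle+\varphi\big),\qquad\gamma^2=4000\log N. \tag{13}
$$

Under $P_{\boldsymbol a}^\epsilon$, the vector $\boldsymbol g$ remains Gaussian, and $\mathbb E[y\mid\boldsymbol g]=\epsilon\cos(\gamma\langle\boldsymbol a,\boldsymbol g\rangle+\varphi)$. We prove the following lemma in Section IV-E.

*Lemma 1:* If $D\ge8000\log N$, the family (13) is $(D/2000,N^{-2})$-extracting.

We first state a consequence that is used again later. Let $D\ge C_0\log N$ and $n'\ge T$. Suppose that either $n'\ge N$ or $B\le Dn'$, and that

$$
\epsilon^2\le c_0\min\{1,D/n'\},\qquad c_0=2000^{-3}. \tag{14}
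$$

Let $\bar h(\boldsymbol g)\in[-1,1]$ be any predictor computed from the transcript and one agent's data. Averaging over $\boldsymbol a\sim\mu$, the training data, and a fresh example from $P_{\boldsymbol a}^\epsilon$, we claim that

$$
\mathbb E[y\,\bar h(\boldsymbol g)]\le3\epsilon N^{-2}. \tag{15}
$$

For $H=y\bar h$, the correlation on the fresh example equals $\epsilon\,\mathbb E_P[H\psi_{\boldsymbol a}]$. If $n'\ge N$, merge all the agents and apply Theorem 3 with one agent and no communication. Otherwise, apply it with $n=T$, noting that $B\le DN$. In both cases, (14) implies (9). The right side of (10) is at most $6N(DN+1)e^{-D/160000}\le N^{-2}$ when $C_0$ is large. This proves (15).

Now choose

$$
n'=n_*,\qquad D=\min\{m,\lceil n_*\rceil\},\qquad\epsilon^2=c_0\min\{1,D/n_*\},\qquad\varphi=\pi .
$$

Since $n_*\ge T\ge\sqrt N$, we have $D\ge C_0\log N$. If $n_*<N$, then $B\le n_*\min\{m,n_*\}\le Dn_*$. Thus (15) applies. We present the agents with the inputs

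$$
\boldsymbol x=\frac{\boldsymbol g}{2\sqrt D}\,\mathbf 1\{\|\boldsymbol g\|\le2\sqrt D\}, \tag{16}
$$

padded with zeros to dimension $m$. Since $\boldsymbol x$ is a function of $\boldsymbol g$, (15) covers every protocol for these inputs.

Let $\bar h$ be a predictor $h$ clipped to $[-1,1]$. For $y=\pm1$, we have $|h-y|\ge1-y\bar h$. Every agent therefore has expected risk at least $1-3\epsilon N^{-2}$ at every time.

The neuron $f_{\boldsymbol a}(\boldsymbol x)=(\langle\boldsymbol a,\boldsymbol x\rangle)_+$ has risk $1-\mathbb E[yf_{\boldsymbol a}]$. For a standard Gaussian $Z$, integration by parts gives

$$
-\mathbb E[Z_+\cos\gamma Z]=\frac1{\sqrt{2\pi}\,\gamma^2}+O(\gamma^{-4})\ge\frac1{3\gamma^2}.
$$

By the Cauchy–Schwarz inequality, the truncation in (16) changes this expectation by at most $e^{-D/4}$. Hence $\mathbb E[yf_{\boldsymbol a}]\ge\epsilon/(8\gamma^2\sqrt D)$. Using $D\le N$ and $\epsilon^2/D\ge c_0/(2n_*)$, we obtain

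$$
\mathbb E\big[\operatorname{risk}(h)-\operatorname{risk}(f_{\boldsymbol a})\big]\ge\frac{\epsilon}{8\gamma^2\sqrt D}-\frac{3\epsilon}{N^2}\ge\frac c{\log N\sqrt{n_*}}. \tag{17}
$$

Given $\boldsymbol a$, the examples at time $t$ are independent of $h_{t,k}$. We may therefore sum (17) over the terms of (2). Some $\boldsymbol a$ attains at least the average, which proves the lower bound. □

### B. Proof of Theorem 2

Take $D=\lceil\sqrt{n_\circ}\rceil$. Then $N^{1/4}\le D\le m$.

*Upper bound.* For a well-specified distribution, the excess risk of a predictor is its mean squared distance from the regression function. By (11), inequality (12) now holds with $\zeta$ in place of $\sqrt\zeta$, and $\zeta\le n_\circ^{-1/2}$. If $n_\circ\le2T$, we are done. Otherwise $B\ge(n_\circ/2)^{3/2}\ge cDn_\circ$, so $J\ge cn_\circ/\log N$.

*Lower bound.* Use (13) and (16) with

$$
n'=n_\circ,\qquad\varphi=0,\qquad\epsilon^2=\frac{c_1}{D\log^3N},
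$$

where $c_1$ is small. If $n_\circ<N$, then $B\le n_\circ^{3/2}\le Dn_\circ$. Condition (14) holds because $D^2\ge n_\circ$. Thus (15) applies.

It remains to make the distribution well specified. Let $R$ be the smallest multiple of $\pi/\gamma$ that is at least $4\sqrt{\log N}$. Let $[u]_R$ denote $u$ clipped to $[-R,R]$, and define

$$
\phi(u)=\epsilon\cos\big(\gamma[2\sqrt D\,u]_R\big),\qquad f_{\boldsymbol a}(\boldsymbol x)=\phi(\langle\boldsymbol a,\boldsymbol x\rangle).
$$

The derivative $\phi'$ is Lipschitz and vanishes at $-1$. For $|u|\le1$, therefore,

$$
\phi(u)=\phi(-1)+\int_{-1}^1\phi''(v)(u-v)_+\,dv,\qquad\int_{-1}^1|\phi''|\le4\epsilon\gamma^2R\sqrt D. \tag{18}
$$

The constant function $1$ is a node of the form (1). For small $c_1$, the total output weight in (18) is at most $1$. Hence $f_{\boldsymbol a}\in\mathcal F$.

Now draw $y=\pm1$ with conditional mean $f_{\boldsymbol a}(\boldsymbol x)$. This rule agrees with $P_{\boldsymbol a}^\epsilon$ unless $|\langle\boldsymbol a,\boldsymbol g\rangle|>R$ or $\|\boldsymbol g\|>2\sqrt D$. That event has probability at most $N^{-4}$. Coupling the $N$ training examples and the fresh example, we obtain from (15) that $\mathbb E[y\bar h]\le CN^{-2}$ under the new distribution.

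Since $\mathbb E\cos^2(\gamma Z)\ge1/2$, we also have $\mathbb Ef_{\boldsymbol a}^2\ge\epsilon^2/3$. The expected excess risk of any agent's predictor is thus

$$
\mathbb E(h-f_{\boldsymbol a})^2\ge\mathbb E(\bar h-f_{\boldsymbol a})^2\ge\mathbb Ef_{\boldsymbol a}^2-2\,\mathbb E[y\bar h]\ge\epsilon^2/4 .
$$

Summing over time proves (8). □

### C. Proof of Theorem 3

By fixing all internal randomness and padding the transcript, we may assume that the protocol is deterministic and sends exactly $B$ bits. Set

$$
\beta=d/20,\qquad\eta=N^{-2},\qquad\kappa=16\epsilon^2/d.
$$

The hypotheses imply

$$
n\epsilon^2\le\frac\beta{100},\qquad2^{\kappa B}\le e^{\beta/4},\qquad\kappa\le1,\qquad e^\beta\ge N^4\ge(n+1)^2. \tag{19}
$$

For one agent's data $X=(z_1,\ldots,z_n)$, define

$$
S_a=\sum_{i=1}^n\psi_a(z_i),\qquad L_a^\tau=\prod_{i=1}^n\big(1+\tau\psi_a(z_i)\big).
$$

Since $u-u^2\le\log(1+u)\le u$ for $|u|\le1/2$, we have

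$$
e^{-\tau|S_a|-n\tau^2}\le L_a^\tau\le e^{\tau|S_a|},\qquad0\le\tau\le2\epsilon. \tag{20}
$$

Let $\mathbb E_0$ denote expectation under $P^n$. For an event $E$ with $P^n(E)=e^{-\Delta}>0$, define the likelihood ratio

$$
\lambda_a(\tau;E)=\mathbb E_0[L_a^\tau\mid E].
$$

We call $(a,E)$ *regular* if $\mathbb E_0[e^{4\epsilon|S_a|}\mid E]\le e^\beta$. We call it *good* if

$$
\lambda_a(\epsilon;E)^2\le e^{\kappa\Delta+2/K}\,\lambda_a(2\epsilon;E). \tag{21}
$$

To interpret (21), note that for $|\psi|\le1$,

$$
(1+\epsilon\psi)^2\le e^{2\epsilon^2}(1+2\epsilon\psi). \tag{22}
$$

Revealing $j$ observations would therefore give an inequality of the form (21) with exponent $2j\epsilon^2$. A good event behaves as though it revealed $O(\Delta/d)$ observations. The next lemma is proved in Section IV-F.

*Lemma 2:* For every event $E$ of positive probability, let $\mathcal B(E)$ be the set of $a$ for which $(a,E)$ is regular but not good. Then $\mu(\mathcal B(E))<e^{-\beta}$.

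*Step 1: Good transcripts do not locate $a$.* The data sets that produce a transcript prefix $v$ form a product $E_1(v)\times\cdots\times E_K(v)$. Let $P_0(v)$ be the probability of $v$ when all observations have law $P$. Prefixes with $P_0(v)=0$ almost surely do not occur and are ignored. When the observations have law $P_a^\tau$, the probability of $v$ is $P_0(v)\Lambda_a^\tau(v)$, where

$$
\Lambda_a^\tau(v)=\prod_{k=1}^K\lambda_a(\tau;E_k(v)).
$$

Call $(a,v)$ good if every $(a,E_k(v))$ is good. Multiplying (21) over the agents then gives

$$
\Lambda_a^\epsilon(v)^2\le e^2P_0(v)^{-\kappa}\Lambda_a^{2\epsilon}(v). \tag{23}
$$

Consider the prefixes of one fixed length, and assign to each a set $\mathcal U(v)\subseteq\mathcal A$ of measure at most $\delta$. By (23) and the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\Pr\{(a,v)\text{ good},\ a\in\mathcal U(v)\}
&\le e\Big(\mathbb E_\mu\sum_vP_0(v)\Lambda_a^{2\epsilon}(v)\Big)^{1/2}\Big(\delta\sum_vP_0(v)^{1-\kappa}\Big)^{1/2}\\
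&\le e\sqrt{\delta\,2^{\kappa B}}.
\end{aligned} \tag{24}
$$

The first sum equals $1$ because it is the total probability under the doubled signal. The second is at most $2^{\kappa B}$ by concavity.

*Step 2: Irregular pairs are rare.* Let $\mathbb E_a$ denote expectation under $(P_a^\epsilon)^n$. A change of measure, Jensen's inequality, and (20) give

$$
\begin{aligned}
\mathbb E_0[e^{4\epsilon|S_a|}\mid E]
&=\frac{\mathbb E_a[e^{4\epsilon|S_a|}/L_a^\epsilon\mid E]}{\mathbb E_a[1/L_a^\epsilon\mid E]}\\
&\le\mathbb E_a[e^{4\epsilon|S_a|}/L_a^\epsilon\mid E]\ \mathbb E_a[L_a^\epsilon\mid E]\\
&\le e^{n\epsilon^2}\big(\mathbb E_a[e^{5\epsilon|S_a|}\mid E]\big)^2.
\end{aligned}
$$

Given $a$ and $v$, the data of agent $k$ have law $(P_a^\epsilon)^n$ conditioned on $E_k(v)$. The last conditional expectation, evaluated at $E=E_k(v)$ and averaged over $v$, is therefore

$$
\mathbb E_ae^{5\epsilon|S_a|}\le\mathbb E_0e^{6\epsilon|S_a|}\le2e^{18n\epsilon^2},
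$$

where we used Hoeffding's lemma. For each agent and each prefix length, Markov's inequality now yields

$$
\Pr\{(a,E_k(v))\text{ is not regular}\}\le2e^{18.5n\epsilon^2-\beta/2}\le2e^{-\beta/4}. \tag{25}
$$

*Step 3: The transcript stays good.* The empty prefix is good. Suppose that $v$ is good and the next prefix is not. Only the set belonging to the sender $k$ has changed. Either the new pair is irregular, or

$$
a\in\mathcal U(v):=\mathcal B(E_k(v0))\cup\mathcal B(E_k(v1)).
$$

By Lemma 2, this set has measure at most $2e^{-\beta}$. We apply (24) and (25) at each of the $B$ steps. The probability that the final transcript is not good is at most

$$
B\big(2Ke^{-\beta/4}+e\sqrt2\,e^{-3\beta/8}\big)\le6KB\,e^{-\beta/4}. \tag{26}
$$

*Step 4: The agent's own data do not help.* For any fixed $H$, the set

$$
\mathcal U_H=\{a:\mathbb E_P[H\psi_a]>2\eta\}
$$

has measure less than $e^{-d}$. Otherwise, apply (4) to $f=\mathbf 1_{\mathcal U_H}/\mu(\mathcal U_H)$. The average of $\mathbb E_P[H\psi_a]$ over $\mathcal U_H$ would be at most $\eta+e^{-d}\le2\eta$, a contradiction.

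Suppose that agent $1$ chooses $H$ from the final transcript $v$ and its data $X_1$. The likelihood ratio of $(v,X_1)$ is

$$
\widetilde\Lambda_a^\tau=L_a^\tau(X_1)\prod_{k>1}\lambda_a(\tau;E_k(v)).
$$

By (21) and (22), this ratio satisfies (23) with an extra factor $e^{2n\epsilon^2}$ whenever $(a,v)$ is good. Repeating (24) for the joint law of $(v,X_1)$ gives

$$
\Pr\{(a,v)\text{ good},\ a\in\mathcal U_H\}\le e^{1+n\epsilon^2}\sqrt{e^{-d}\,2^{\kappa B}}\le6e^{-\beta/4}.
$$

Adding (26) proves (10). □

### D. Proofs of the Corollaries and Proposition 1

*Corollary 1.* Split the stream into $K$ consecutive parts of length $T$ and give one part to each agent. The agents simulate the learner by broadcasting its memory after each part of each pass. This uses $B=KpM\le N\min\{m,N\}/K^2$ bits. Hence $B/m\le T$ and $\sqrt B\le T$, so $n_*\le3T$. Inequality (17) gives the claim. □

*Corollary 2.* Use (13) with $D=m$, $\varphi=-\pi/2$, inputs $\boldsymbol g$, and equality in (14). By (15), every agent's classifier has expected error at least $(1-3\epsilon N^{-2})/2$. Integration by parts gives

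$$
\mathbb E[\operatorname{sign}(Z)\sin\gamma Z]=\sqrt{2/\pi}\,\gamma^{-1}+O(\gamma^{-3})\ge\frac1{2\gamma}.
$$

Thus the halfspace $\operatorname{sign}\langle\boldsymbol a,\boldsymbol g\rangle$ has error at most $(1-\epsilon/(2\gamma))/2$. The difference is at least $c\epsilon/\gamma$. □

*Proposition 1.* We use [5, Theorem 1]. Suppose that $j$ independent examples are split evenly among $K$ agents, the loss is convex and Lipschitz, and the features and weights lie in fixed Euclidean balls of $\mathbb R^{n_h}$. That theorem gives expected excess risk $O(j^{-1/2})$ with $Kj\cdot\operatorname{polylog}(jn_h)$ bits.

Run this protocol after rounds $1,2,4,\ldots$, and broadcast its compressed output each time. The summation used for (12) proves the first case.

For the second case, the Taylor coefficients $\sigma_i(b)$ of $\sigma$ at $b$ are $O(R^{-i})$, uniformly for $|b|\le1$. As in [22], [23], write

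$$
\sigma(\langle\boldsymbol a,\boldsymbol x\rangle+b)=\sum_{i\ge0}\big\langle\sigma_i(b)R^{i/2}\boldsymbol a^{\otimes i},\ R^{-i/2}\boldsymbol x^{\otimes i}\big\rangle .
$$

Both sequences have bounded Euclidean norm. Truncation at degree $O(\log N)$ causes error at most $1/N$ and leaves $(m+1)^{O(\log N)}$ features. The first case now applies. □

### E. Proof of Lemma 1

Let $q=D/\gamma^2\ge2$, $p=q/(q-1)$, and $\theta=q^{-1/2}$. For $f:\{\pm1\}\to\mathbb C$, define

$$
\mathcal Tf(g)=\tfrac12\big(f(1)e^{\mathrm i\theta g}+f(-1)e^{-\mathrm i\theta g}\big).
$$

Norms of $f$ refer to the uniform measure, and $g$ is standard Gaussian. We first show that

$$
\mathbb E|\mathcal Tf(g)|^q\le e^{-1/500}\|f\|_p^q. \tag{27}
$$

Normalize $f$ so that $|f(\pm1)|=1\pm u$ with $|u|\le1$. For a suitable phase $\alpha$,

$$
|\mathcal Tf(g)|^2=1-(1-u^2)\sin^2(\theta g+\alpha).
$$

The set of $g$ with $|\sin(\theta g+\alpha)|<\theta/10$ consists of intervals of length at most $0.21$, whose centers are at least $\pi$ apart. At most one of them meets $[-1,1]$. The complement of this set thus has Gaussian measure at least $0.68-0.21\cdot0.4>1/2$. Consequently,

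$$
\mathbb E|\mathcal Tf(g)|^q\le\tfrac12+\tfrac12e^{-(1-u^2)/200}\le e^{-(1-u^2)/500}.
$$

On the other hand, Jensen's inequality under the density $|f|$ gives

$$
\log\|f\|_p^q=\frac{\log\mathbb E|f|^p}{p-1}\ge\mathbb E\big[|f|\log|f|\big]\ge\frac{u^2}2 .
$$

These two estimates imply (27).

Since $p\le q$, Minkowski's integral inequality bounds the $L^p\to L^q$ norm of $\mathcal T^{\otimes D}$ by the $D$th power of the norm of $\mathcal T$ [21]. As $\theta=\gamma/\sqrt D$, every $f:\mathcal A\to\mathbb C$ satisfies

$$
\mathbb E_{\boldsymbol g}\Big|\mathbb E_\mu\big[f(\boldsymbol a)e^{\mathrm i\gamma\langle\boldsymbol a,\boldsymbol g\rangle}\big]\Big|^q\le e^{-D/500}\|f\|_p^q. \tag{28}
$$

Let $d=D/2000$ and let $f$ be as in (4). Then $\mathbb E_\mu|f|^p\le e^{d(p-1)}$, so $\|f\|_p^q\le e^d$. Since $f$ is real, the modulus in (28) bounds $|\mathbb E_\mu[f\psi_{\boldsymbol a}]|$. Finally, $N^{2q}=e^d$. Markov's inequality bounds the probability in (4) by $e^d\cdot e^{-4d}\cdot e^d\le e^{-d}$. □

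### F. Proof of Lemma 2

Fix $E$, and abbreviate $\lambda_a(\tau)=\lambda_a(\tau;E)$ and $\psi_i=\psi_a(z_i)$.

*Step 1: Express (21) through a loss of variance.* Let $W$ be a uniformly random subset of $\{1,\ldots,n\}$, independent of $X$, and let $U$ be its complement. The identity

$$
1+(\tau+\delta)\psi_i=\tfrac12(1+2\tau\psi_i)+\tfrac12(1+2\delta\psi_i)
$$

implies

$$
\lambda_a(\tau+\delta)=\mathbb E_W\,\mathbb E_0\Big[\prod_{i\in W}(1+2\tau\psi_i)\prod_{i\in U}(1+2\delta\psi_i)\ \Big|\ E\Big]. \tag{29}
$$

For $0\le\tau\le2\epsilon$, let $\mathbb E_{a,\tau}$ denote expectation over $(W,X)$ with density

$$
\frac{\prod_{i\in W}(1+2\tau\psi_i)}{\lambda_a(\tau)}
$$

relative to a uniform $W$ and $X\sim P^n(\cdot\mid E)$. Define

$$
s(a,\tau)=\mathbb E_{a,\tau}\sum_{i\in U}\psi_i,\qquad\Phi=\sum_{i\in U}\psi_i^2-\Big(\sum_{i\in U}\psi_i-s(a,\tau)\Big)^2 .
$$

Note that $|s|\le n$ and $\Phi\le n$. Differentiating (29) at $\delta=0$ gives

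$$
\frac{\lambda_a'(\tau)}{\lambda_a(\tau)}=2s(a,\tau),\qquad\frac{\lambda_a''(\tau)}{\lambda_a(\tau)}=4\,\mathbb E_{a,\tau}\Big[\Big(\sum_{i\in U}\psi_i\Big)^2-\sum_{i\in U}\psi_i^2\Big].
$$

It follows that $-(\log\lambda_a)''(\tau)=4\,\mathbb E_{a,\tau}\Phi$.

From now on, let $\tau$ be the sum of two independent uniform variables on $[0,\epsilon]$. Since $\lambda_a(0)=1$, integrating twice yields

$$
2\log\lambda_a(\epsilon)-\log\lambda_a(2\epsilon)=4\epsilon^2\,\mathbb E_\tau\mathbb E_{a,\tau}\Phi. \tag{30}
$$

*Step 2: Bound $\Phi$ when $a$ is independent of the observations in $U$.* Fix $\tau$, $U$, and a probability measure $\pi\le e^d\mu$. Put $\psi_0=-s(a,\tau)/n$. Given $(z_i)_{i\in U}$, form a graph on $U\cup\{0\}$ by joining distinct $i$ and $j$ whenever

$$
\big|\mathbb E_{a\sim\pi}[\psi_i\psi_j]\big|>\eta .
$$

Suppose that the $z_i$ are independent with law $P$. For $i\ne0$, conditionally on all the other observations, the edge $\{i,j\}$ has probability at most $e^{-d}$. This is (4) with $f=\psi_j\,d\pi/d\mu$.

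Now fix a forest with $r$ edges. Root each of its trees, using $0$ as the root of the tree that contains it, and reveal the observations from the roots outward. All $r$ edges appear with probability at most $e^{-dr}$. There are at most $(n+1)^{2r}\le e^{\beta r}$ such forests. Hence

$$
\Pr\{\text{the graph contains a forest with }r\text{ edges}\}\le e^{-19\beta r}. \tag{31}
$$

Take $r=\lfloor\Delta/(10\beta)\rfloor+1$, and call the graph *sparse* if it contains no such forest. A sparse graph has at most $2(r-1)\le4\Delta/d$ nonisolated vertices.

Let $I$ be the set of isolated vertices in $U$. Write $\sum_{i\in U}\psi_i-s=V_1+V_2$, where

$$
V_1=\sum_{i\in I}\psi_i,\qquad V_2=\sum_{i\in U\setminus I}\psi_i+n\psi_0 .
$$

By the definition of the graph,

$$
\mathbb E_\pi V_1^2\ge\sum_{i\in I}\mathbb E_\pi\psi_i^2-n^2\eta,\qquad|\mathbb E_\pi V_1V_2|\le2n^2\eta .
$$

Dropping the nonnegative term $\mathbb E_\pi V_2^2$, we conclude that a sparse graph satisfies

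$$
\mathbb E_\pi\Phi\le\frac{4\Delta}d+5n^2\eta. \tag{32}
$$

*Step 3: Apply Step 2 conditionally on the observations in $W$.* Suppose, for a contradiction, that $\mathcal B=\mathcal B(E)$ has measure at least $e^{-\beta}$. In this step, $\mathbb E$ refers to independent draws of $a\sim\mu$, $\tau$, $W$, and $X\sim P^n(\cdot\mid E)$. Define

$$
\rho=\frac{\mathbf 1_{\mathcal B}(a)}{\mu(\mathcal B)}\cdot\frac{\prod_{i\in W}(1+2\tau\psi_i)}{\lambda_a(\tau)}.
$$

Then $\mathbb E\rho=1$. No element of $\mathcal B$ is good, so averaging (30) over $\mathcal B$ gives

$$
4\epsilon^2\,\mathbb E[\rho\,\Phi]>\kappa\Delta+\frac2K. \tag{33}
$$

We next bound $\mathbb E\rho^2$. For the numerator,

$$
\mathbb E_W\prod_{i\in W}(1+2\tau\psi_i)^2=\prod_{i=1}^n(1+2\tau\psi_i+2\tau^2\psi_i^2)\le e^{4\epsilon|S_a|+8n\epsilon^2}.
$$

For the denominator, Jensen's inequality and (20) give

$$
\lambda_a(\tau)^{-2}\le\mathbb E_0\big[e^{4\epsilon|S_a|+8n\epsilon^2}\mid E\big].
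$$

Every $a\in\mathcal B$ is regular. Therefore $\mathbb E\rho^2\le e^{3\beta+16n\epsilon^2}\le e^{4\beta}$.

Let $\bar\rho=\min\{\rho,e^{5\beta}\}$ and $G=\mathbb E_{a\sim\mu}\bar\rho$. When $G\ge e^{-\beta}$, define the probability measure $\pi=\bar\rho\,\mu/G$. Its density is at most $e^{6\beta}\le e^d$. Both $G$ and $\pi$ depend only on $\tau$, $W$, and $(z_i)_{i\in W}$. Under the unconditioned law $P^n$, the observations in $U$ are independent of these variables, so (31) applies.

We set aside three parts of the mass of $\rho$, each of size at most $e^{-\beta}$.

1) The mass lost by truncation is $\mathbb E(\rho-\bar\rho)\le e^{-5\beta}\,\mathbb E\rho^2\le e^{-\beta}$.
2) The mass of $\bar\rho$ on $\{G<e^{-\beta}\}$ is $\mathbb E[G\,\mathbf 1\{G<e^{-\beta}\}]\le e^{-\beta}$.
3) Conditioning on $E$ multiplies probabilities by at most $e^\Delta$. By (31), the event that $G\ge e^{-\beta}$ and the graph is not sparse has probability at most $e^{\Delta-19\beta r}\le e^{-9\beta}$. The mass of $\bar\rho$ on this event is at most $e^{-4\beta}$.

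On these parts we use $\Phi\le n$. On the remainder we integrate over $a$ first, apply (32), and use $\mathbb EG\le1$. This gives

$$
\mathbb E[\rho\,\Phi]\le\frac{4\Delta}d+5n^2\eta+3ne^{-\beta}\le\frac{4\Delta}d+\frac8{K^2}.
$$

Since $4\epsilon^2\le1/4$ and $\kappa=16\epsilon^2/d$, we obtain $4\epsilon^2\,\mathbb E[\rho\,\Phi]\le\kappa\Delta+2/K$. This contradicts (33). □

## V. Conclusion

We determined what it costs for every agent to match the best centralized ReLU SLFN when the hidden layer is also trained. Up to logarithmic factors, no use of a communication budget is better than forwarding examples. The economy sought in [1] is available for a fixed hidden layer and for suitable analytic activations, but it is already lost against one trained ReLU neuron.

The results have three limitations. The logarithmic gaps mean that (7) is informative only when the number of agents exceeds a multiple of $\log^2N$. The upper bounds use exact empirical risk minimization and make no claim of computational efficiency. Finally, the lower bounds are worst case over label distributions, so additional structure in the data may still permit shorter messages.
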